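# RECOVERING THE CLONE SIZE DISTRIBUTION FROM RELATIVE FREQUENCIES IN MULTITYPE BRANCHING PROCESSES

Claude

*Autonomous unpublished manuscript*

We ask what the relative frequencies of types in a branching process reveal about absolute numbers. Fix the time of observation and a type whose frequency is not almost surely constant. We prove that the mean and the variance of this frequency, as functions of the number $N$ of ancestors, determine the whole distribution of the clone size up to an unavoidable scale factor. The clones need only be independent and identically distributed, and no moments are assumed. A set of values of $N$ suffices in this generality if and only if $\sum 1/N=\infty$. On such a set, the distributions of the frequencies determine the joint distribution of all counts up to scale. We deduce that a Sevastyanov process with bounded offspring numbers, unbounded life-spans and no one-for-one self-replacement is determined by the frequencies in suitable mixed cultures. Under an exponential moment condition and uniform nondegeneracy conditions, the clone size distribution can be estimated at a polynomial rate from the types of two cells per culture, drawn with replacement.

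*AMS subject classifications.* Primary 60J80, 62E10; secondary 60J85, 62G05, 92D25.

*Key words and phrases.* Multitype branching processes, relative frequencies, identifiability, Müntz theorem, cell proliferation.

**1. Introduction.** This paper concerns an inverse problem for multitype branching processes in discrete or continuous time. Only the proportions of the types are observed, and the aim is to find the distribution of their absolute numbers and the mechanism that produced them. Individuals will be called cells, and the living progeny of one ancestor a clone.

The study of such proportions goes back to Jagers [7] and Mode [10], who found their limits as $t\to\infty$ in supercritical processes. Yakovlev and Yanev [16] kept the time fixed and proved that the proportions are asymptotically normal as the number $N$ of ancestors grows. They proposed to estimate kinetic parameters from the resulting Gaussian likelihood, without investigating which parameters the proportions determine.

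That question has since been studied within parametric Markov models. Gunnarsson, Foo and Leder [5] found that the rates of phenotypic switching may be the only parameters that can be estimated accurately from cell fractions. Xu et al. [15] fitted scale-free statistics of hematopoietic lineages, noting that some parameters may have to be fixed to supply the scale. Closest to our aim, Wang, Chen, Hu and Zhou [14] computed population sizes from the first two moments of the fractions, using the moment equations of specified models of cell plasticity.

We work in the generality of [16]. Let $\mathbf Z(t)=(Z_1(t),\dots,Z_d(t))$, $d\ge2$, be the counts in one clone, and let $U(t)=\sum_iZ_i(t)$ be its size. Let $\Delta_i(t;N)$ be the relative frequency of type $T_i$ in the union of $N$ independent clones. The normal limit of $\Delta_i(t;N)$ says almost nothing about $U(t)$. Indeed, one and the same limit is compatible with every clone size distribution having finite variance and mean at least one (Example 1).

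Our main result is that the exact mean and variance behave in the opposite way. If $Z_1(t)/U(t)$ is not a.s. constant, then the two sequences

$$\mathbb E\{\Delta_1(t;N)\},\qquad \operatorname{Var}\{\Delta_1(t;N)\},\qquad N\ge N_0,$$

determine the distribution of $U(t)$ up to scale, however large $N_0$ may be. The scale cannot be found, since multiplying all counts by a constant leaves the frequencies unchanged. It is fixed as soon as a clone is known to consist of a single cell with positive probability.

The proof has two parts. An exact formula first shows that the two sequences determine a product $B\log f^{-1}$. Here $f$ is the generating function of $U(t)$, and $B$ is a second unknown function measuring the variability of clone composition. Because cells come in whole numbers, $B$ has at most an algebraic branch point at the extinction probability, whereas $\log f^{-1}$ has a logarithmic one. This separates the two factors.

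Laplace integrals for the moments of ratios are classical, and they were used by McLeish and O'Brien [9] and Fuchs, Joffe and Teugels [4] to study self-normalized sums. Müntz's theorem is a familiar tool in characterizations by order statistics (Huang [6]). Other theorems recovering a distribution from partial information on all its convolution powers are due to Braverman, Mallows and Shepp [2] and Kwaśnicki [8]. To our knowledge, a model-free recovery of the distribution of counts from frequencies has not been given before.

Section 2 describes the experimental setting, and Section 3 establishes the two steps just outlined. Section 4 treats the clone size (Theorem 1), the joint distribution of the counts (Theorem 2) and the branching mechanism (Theorem 3). Section 5 is devoted to estimation (Theorem 4) and examples. Limitations and open questions are collected in Section 6.

**2. Biological background and motivation.** In blood, bone marrow and many suspension cultures, the composition of a cell population can be measured while its size cannot [16]. Yet the questions of interest concern sizes. A treatment that raises the proportion of differentiated cells may do so by promoting differentiation, by killing progenitors or by prolonging the life of mature cells. A fitted parametric model will select one of these explanations. It is then important to know whether the distinction is present in the data or has been supplied by the model.

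The design proposed in [16] consists of independent cultures, each started from a known number of ancestors and examined once. We shall see that varying this number supplies information that the normal approximation discards. An "ancestor" may be a single cell or any fixed or random inoculum, such as one aliquot of a suspension. Cells within a clone may depend on each other arbitrarily, so Theorems 1, 2 and 4 also cover models with correlated sister cells.

**3. Basic notions and preliminary results.** Until Theorem 3 the time $t$ is fixed and omitted. Thus $\mathbf Z$ is an arbitrary random vector in $\mathbf N_0^d$, and we assume that $q=\Pr\{U=0\}<1$. For i.i.d. copies $\mathbf Z^{(j)}$ of $\mathbf Z$, put

$$\mathbf Z(N)=\sum_{j=1}^N\mathbf Z^{(j)},\qquad U(N)=\sum_{i=1}^dZ_i(N),\qquad \boldsymbol\Delta(N)=\frac{\mathbf Z(N)}{U(N)},$$

with $\boldsymbol\Delta(N)=\mathbf 0$ if $U(N)=0$. The symbols $\mathbb E^*$ and $\operatorname{Var}^*$ refer to conditioning on nonextinction, an event of probability $1-q^N$. A tilde marks the corresponding objects for a second process.

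Call type $T_i$ *informative* if $Z_i/U$ is not a.s. constant on $\{U>0\}$. Call $\mathbf Z$ *nondegenerate* if some type is informative. When a single type is considered, we label it $T_1$.

For $0<s<1$, define

$$f(s)=\mathbb E\{s^U\},\qquad R(s)=\frac{\mathbb E\{Z_1s^U\}}{\mathbb E\{Us^U\}},\qquad B(s)=\frac{\mathbb E\{(Z_1-R(s)U)^2s^U\}}{\mathbb E\{Us^U\}}. \tag{1}$$

Then $0\le R\le1$. The function $B$ is strictly positive if $T_1$ is informative, and it vanishes identically otherwise. Let $\sigma:(q,1)\to(0,1)$ be the inverse of $f$, and set

$$\rho(u)=R(\sigma(u)),\qquad V(u)=-B(\sigma(u))\log\sigma(u),\qquad q<u<1. \tag{2}$$

Both functions are real analytic on $(q,1)$. We extend them by zero to $[0,1]$.

PROPOSITION 1. *For every $N\ge1$,*

$$\mathbb E\{\Delta_1(N)\}=N\int_0^1\rho(u)u^{N-1}\,du,\qquad \mathbb E\{\Delta_1^2(N)\}=N\int_0^1[\rho^2(u)+V(u)]u^{N-1}\,du. \tag{3}$$

*In particular, $\int_0^1(\rho^2+V)\,du\le1$.*

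PROOF. For $r>0$, let $L(r)=\mathbb E\{e^{-rU}\}$ and $L_j(r)=\mathbb E\{Z_1^je^{-rU}\}$. Evaluate $R$ and $B$ at $s=e^{-r}$, and let primes denote derivatives in $r$. Then $L_1=-RL'$.

Since $x^{-1}=\int_0^\infty e^{-rx}dr$ for $x>0$, independence gives

$$\mathbb E\{\Delta_1(N)\}=\int_0^\infty NL_1L^{N-1}\,dr=-\int_0^\infty R\,(L^N)'\,dr.$$

The substitution $u=L(r)$ yields the first formula. Likewise, $x^{-2}=\int_0^\infty re^{-rx}dr$ gives

$$\mathbb E\{\Delta_1^2(N)\}=\int_0^\infty r\,[NL_2L^{N-1}+N(N-1)L_1^2L^{N-2}]\,dr. \tag{4}$$

Differentiating $R^2L'=L_1^2/L'$, we obtain

$$(R^2L')'=2R\,\mathbb E\{Z_1Ue^{-rU}\}-R^2\,\mathbb E\{U^2e^{-rU}\}=L_2+BL'.$$

Hence the integrand in (4) equals

$$-(R^2+rB)(L^N)'+[rR^2(L^N)']'.$$

By bounded convergence, $r|L'(r)|=\mathbb E\{rUe^{-rU}\}$ tends to zero both as $r\to0$ and as $r\to\infty$. The integral of the second term over $[\varepsilon,1/\varepsilon]$ therefore tends to zero with $\varepsilon$. The first term is nonnegative, so monotone convergence and the substitution $u=L(r)$ complete the proof. □

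By (3) and Jensen's inequality, for each $N$ we have $\operatorname{Var}^*\{\Delta_1(N)\}>0$ exactly when $T_1$ is informative.

The next proposition separates the two factors of $V$.

PROPOSITION 2. *Let $T_1$ be informative for $\mathbf Z$, and suppose that $V=\tilde V$ on some interval $(x,1)$, $x<1$. Let $k$ and $\tilde k$ be the smallest positive values taken by $U$ and $\tilde U$ with positive probability. Then $U/k$ and $\tilde U/\tilde k$ have the same distribution.*

PROOF. Since $V>0$ on $(q,1)$, type $T_1$ is also informative for $\tilde{\mathbf Z}$. By analyticity, $V=\tilde V$ on $(\max(q,\tilde q),1)$.

The power series $\mathbb E\{Z_1^jU^ls^U\}$ with $j+l\ge1$ are $O(s^k)$ at the origin, while $\mathbb E\{Us^U\}\sim k\Pr\{U=k\}s^k$. Thus $R$ and $B$ are analytic at $s=0$. As $u\downarrow q$, it follows that $V(u)\to\infty$ if $B(0)>0$, and $V(u)\to0$ if $B(0)=0$. If $\tilde q<q$, the same limit would equal $\tilde V(q)\in(0,\infty)$, which is impossible. By symmetry, $q=\tilde q$.

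Write $f(s)-q=(sh(s))^k$, where $h$ is analytic at zero and $h(0)>0$. The inverse function theorem shows that $\sigma(q+y^k)/y$ extends analytically to $y=0$, with a positive value there. Now put $u=q+z^{k\tilde k}$. For small $z>0$,

$$k\log\sigma(u)=k\tilde k\log z+\ell(z),\qquad B(\sigma(u))=k\,b(z),$$

where $\ell$ and $b$ are analytic at $z=0$. The same representation holds for the second process, with $k$ and $\tilde k$ interchanged. The equation $V=\tilde V$ becomes

$$k\tilde k\,[b(z)-\tilde b(z)]\log z=\tilde b(z)\tilde\ell(z)-b(z)\ell(z). \tag{5}$$

The logarithm does not agree on any interval $(0,\varepsilon)$ with a function meromorphic at zero. Hence $b\equiv\tilde b$. Since $b(z)>0$ for small $z>0$, (5) then gives $\ell\equiv\tilde\ell$.

Consequently $\sigma^k=\tilde\sigma^{\tilde k}$ in a right neighborhood of $q$. This means that $\mathbb E\{y^{U/k}\}=\mathbb E\{y^{\tilde U/\tilde k}\}$ for all small $y>0$, and the uniqueness theorem for Laplace transforms applies. □

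REMARK. When $\Pr\{U=1\}>0$, the inversion is explicit. For $u$ slightly larger than $q$, let $V^+(u)$ be the value reached by continuing $V$ analytically once around $q$, counterclockwise. Then $V^+-V=-2\pi\mathrm i\,B\circ\sigma$, so that

$$f^{-1}(u)=\exp\left\{\frac{2\pi\mathrm i\,V(u)}{V^+(u)-V(u)}\right\}.$$

Throughout, $\mathcal N$ is a nonempty set of positive integers. We use two classical facts about the condition

$$\sum_{N\in\mathcal N}\frac1N=\infty. \tag{6}$$

They are due to Müntz and to Clarkson and Erdős [3], respectively; see [1], Section 4.2.

(M1) If (6) holds, $w\in L^1[0,1]$, and $\int_0^1w(u)u^{N-1}du=0$ for all $N\in\mathcal N$, then $w=0$ a.e.

(M2) If (6) fails, then for each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that every polynomial $P(u)=\sum_{N\in\mathcal N}c_Nu^N$ satisfies $|c_N|\le C_\varepsilon(1+\varepsilon)^N\max_{[0,1]}|P|$ for all $N\in\mathcal N$.

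**4. Identifiability from the relative frequencies.** We begin with the main result.

THEOREM 1. (i) *Assume (6), and let $T_1$ be informative for $\mathbf Z$. If*

$$\mathbb E^*\{\Delta_1(N)\}=\mathbb E^*\{\tilde\Delta_1(N)\},\qquad \operatorname{Var}^*\{\Delta_1(N)\}=\operatorname{Var}^*\{\tilde\Delta_1(N)\},\qquad N\in\mathcal N, \tag{7}$$

*then $\tilde U\stackrel d=cU$ for some $c>0$. Moreover, $c=1$ if in each process the possible clone sizes have greatest common divisor one.*

(ii) *Let $T_1$ be informative for $\mathbf Z$, and suppose that $\mathbb E\{e^{\eta U}\}$ and $\mathbb E\{e^{\eta\tilde U}\}$ are finite for some $\eta>0$. Then the conclusion of* (i) *holds for every infinite $\mathcal N$. It is enough that (7) hold with errors $O(N^{-j})$ for every $j$.*

(iii) *If (6) fails, there are uncountably many two-type distributions with $q=0$ such that*

$$\mathbb E\{\Delta_1(N)\}=\tfrac12,\qquad \operatorname{Var}\{\Delta_1(N)\}=\tfrac18,\qquad N\in\mathcal N,$$

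*and no two of their clone size distributions are related by a change of scale.*

The distributions in (iii) can serve as offspring distributions, so they occur at $t=1$ in Bienaymé–Galton–Watson processes.

PROOF. (i) Let $w$ stand for either $\rho$ or $\rho^2+V$. By (3) and (7),

$$(1-\tilde q^N)\int_0^1w(u)u^{N-1}du=(1-q^N)\int_0^1\tilde w(u)u^{N-1}du,\qquad N\in\mathcal N.$$

Observe that

$$\tilde q^N\int_0^1w(u)u^{N-1}du=\int_0^{\tilde q}w(u/\tilde q)u^{N-1}du,$$

where the right side is zero if $\tilde q=0$. The term containing $q^N$ can be rewritten in the same way. By (M1), $w-\tilde w$ therefore coincides a.e. with a function supported by $[0,\max(q,\tilde q)]$. So $\rho=\tilde\rho$ and $V=\tilde V$ on $(\max(q,\tilde q),1)$, and Proposition 2 gives $\tilde U\stackrel d=cU$. If both supports have greatest common divisor one, then $c$ and $1/c$ are integers, and $c=1$.

(ii) Now $f$, $R$ and $B$ are analytic at $s=1$, and $f'(1)>0$. Hence $w$ extends analytically across $u=1$, and so does $\tilde w$. If $w-\tilde w$ does not vanish near $1$, then $w(u)-\tilde w(u)\sim a(1-u)^j$ for some $a\ne0$ and $j\ge0$. In that case

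$$N\int_0^1(w-\tilde w)u^{N-1}du\sim a\,j!\,N^{-j},\qquad N\to\infty.$$

Conditioning on nonextinction changes the moments by exponentially small amounts, so this contradicts the hypothesis. Thus $V=\tilde V$ near $1$, and Proposition 2 applies again.

(iii) Let $\mathcal M$ be the real linear span of the functions $u^{N-1}$, $N\in\mathcal N$, and let $\|\cdot\|_1$ be the norm of $L^1[0,1]$. Applying (M2) to $\int_0^uQ$, we find a finite nondecreasing function $C(x)\ge1$ such that

$$\max_{[0,x]}(|Q|+|Q'|)\le C(x)\|Q\|_1,\qquad Q\in\mathcal M,\quad 0\le x<1. \tag{8}$$

Choose $0=u_0<u_1<\cdots\uparrow1$ so that the numbers $\pi_j=u_j-u_{j-1}$ satisfy

$$C(u_{j+1})(\pi_j+\pi_{j+1})\le1/16. \tag{9}$$

For example, divide each interval $[1-2^{-l},1-2^{-l-1}]$, $l\ge0$, into pieces of length at most $1/(32C(1-2^{-l-2}))$. Next choose even integers $0=k_0<k_1<\cdots$ increasing so quickly that

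$$k_{j-1}/k_j\le\pi_j/2,\qquad \exp\{-\pi_jk_{j+1}/(4k_j)\}\le\pi_{j+1},\qquad j\ge1. \tag{10}$$

Let $\Pr\{U=k_j\}=\pi_j$, $j\ge1$. Given $U=k_j$, let $\mathbf Z$ equal $(k_j,0)$ or $(0,k_j)$ with probability $\beta_j/2$ each, and $(k_j/2,k_j/2)$ otherwise. The numbers $\beta_j\in[0,1]$ will be chosen below.

By symmetry $R\equiv1/2$, so the mean frequency is $1/2$. Let $\Gamma$ have density $xe^{-x}$ on $(0,\infty)$, and put $\xi_j=L(\Gamma/k_j)$, where $L(r)=\mathbb E\{e^{-rU}\}$. By (3),

$$\operatorname{Var}\{\Delta_1(N)\}=N\int_0^\infty r\,\mathbb E\{(Z_1-U/2)^2e^{-rU}\}L^{N-1}(r)\,dr=\frac N4\sum_{j\ge1}\beta_j\pi_j\mathbb E\{\xi_j^{N-1}\}. \tag{11}$$

We claim that

$$\mathbb E|Q(\xi_j)-Q(u)|\le\tfrac12\|Q\|_1,\qquad Q\in\mathcal M,\quad u_{j-1}<u\le u_j. \tag{12}$$

Take $\|Q\|_1=1$ and let $A=\{\Gamma\le\pi_j/4\}$. Since $|L'(r)|\ge\pi_jk_je^{-rk_j}$,

$$\mathbb E\{|Q(\xi_j)|;A\}=\int_0^{\pi_j/(4k_j)}|Q(L(r))|\,k_j^2re^{-rk_j}dr\le\frac14\int_0^\infty|Q(L(r))|\,|L'(r)|\,dr=\frac14.$$

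Also $|Q(u)|\Pr(A)\le C(u_{j+1})\pi_j/4$. Outside $A$, (10) gives

$$u_{j-1}-\Gamma\pi_j/2\le u_{j-1}e^{-\Gamma k_{j-1}/k_j}\le\xi_j\le u_j+e^{-\Gamma k_{j+1}/k_j}\le u_{j+1}.$$

By (8) and $\mathbb E\{\Gamma\}=2$, the complement of $A$ contributes at most $C(u_{j+1})(2\pi_j+\pi_{j+1})$ to the left side of (12). By (9), the three bounds add up to at most $1/4+3/16$. This proves the claim.

Define $S:\mathcal M\to\ell^1$ by $(SQ)_j=\pi_j\mathbb E\{Q(\xi_j)\}$. Integrating (12) in $u$ and summing over $j$, we get

$$\Big|\int_0^1Q\,du-\sum_j(SQ)_j\Big|\le\tfrac12\|Q\|_1\le\|SQ\|_{\ell^1}.$$

Hence $SQ\mapsto\int_0^1Q\,du-\sum_j(SQ)_j$ is a well-defined linear functional of norm at most one. By the Hahn–Banach theorem, there are $\gamma_j\in[-1,1]$ such that

$$\int_0^1Q\,du=\sum_j(1+\gamma_j)\pi_j\mathbb E\{Q(\xi_j)\},\qquad Q\in\mathcal M.$$

Take $\beta_j=(1+\gamma_j)/2$ and $Q(u)=u^{N-1}$. Then (11) equals $1/8$ for every $N\in\mathcal N$. Finally, uncountably many sequences with the same $k_1$ satisfy (10), and no two of them are proportional. □

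The next theorem describes exactly what the moments up to a given order contain. For a multi-index $\alpha$, write $\mathbf z^\alpha=\prod_iz_i^{\alpha_i}$ and $|\alpha|=\sum_i\alpha_i$.

THEOREM 2. *Assume (6), let $\mathbf Z$ be nondegenerate, and let $m\ge2$. The following statements are equivalent:*

(a) *$\mathbb E^*\{\boldsymbol\Delta(N)^\alpha\}=\mathbb E^*\{\tilde{\boldsymbol\Delta}(N)^\alpha\}$ for all $|\alpha|\le m$ and $N\in\mathcal N$.*

(b) *There is $c>0$ such that $\mathbb E\{\tilde{\mathbf Z}^\alpha e^{-r\tilde U}\}=\mathbb E\{(c\mathbf Z)^\alpha e^{-rcU}\}$ for all $|\alpha|\le m$ and $r>0$.*

*In particular, $\boldsymbol\Delta(N)$ and $\tilde{\boldsymbol\Delta}(N)$ have the same distribution given nonextinction for every $N\in\mathcal N$ if and only if $\tilde{\mathbf Z}\stackrel d=c\mathbf Z$ for some $c>0$.*

PROOF. Either statement implies that $\tilde U\stackrel d=cU$ for some $c>0$. For (a) this is Theorem 1, and for (b) it is the case $\alpha=\mathbf 0$. Replace $\mathbf Z$ by $c\mathbf Z$, which does not change the frequencies. Integrality will not be needed again. We now have $L=\tilde L$ and $q=\tilde q$, so the conditioning in (a) may be dropped.

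Put $L_\alpha(r)=\mathbb E\{\mathbf Z^\alpha e^{-rU}\}$. For $|\alpha|=l\ge1$, expanding the power of the sum $\mathbf Z(N)$ gives

$$\mathbb E\{\boldsymbol\Delta(N)^\alpha\}=\frac1{(l-1)!}\int_0^\infty r^{l-1}[NL_\alpha L^{N-1}+H_{\alpha,N}]\,dr. \tag{13}$$

Here $H_{\alpha,N}$ is a universal polynomial, with nonnegative coefficients, in the functions $L_\beta$ with $|\beta|<l$. Thus (b) implies (a).

Conversely, assume (a), let $|\alpha|=l\le m$, and suppose inductively that $L_\beta=\tilde L_\beta$ for $|\beta|<l$. Both terms in (13) are nonnegative and integrable, so subtraction yields

$$\int_0^\infty r^{l-1}(L_\alpha-\tilde L_\alpha)L^{N-1}dr=0,\qquad N\in\mathcal N.$$

By (13) with $N=1$, the function $r^{l-1}(L_\alpha-\tilde L_\alpha)$ is integrable. The substitution $u=L(r)$, together with (M1) and continuity, gives $L_\alpha=\tilde L_\alpha$. This proves (b).

If (b) holds for every $m$, then the two vectors have the same conditional moments given their totals. These conditional distributions have bounded supports, so they coincide. □

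We now pass from one observation time to the mechanism. In a Sevastyanov process [13], a cell of type $T_i$ lives for a time $\tau_i\in(0,\infty]$ and is then replaced by a vector $\mathbf n$ of newborn cells, which may depend on $\tau_i$. Let $\mu_i(da,\mathbf n)$ be the joint distribution of life-span and offspring, and let $G_i(t)=\Pr\{\tau_i\le t\}$. Fix $m\ge2$ and a horizon $t^*<\infty$. We assume that, for every $i$,

$$|\mathbf n|\le m\ \text{ a.s.},\qquad \mu_i(\cdot,\mathbf e_i)=0,\qquad G_i(t^*)<1, \tag{14}$$

where $\mathbf e_i$ is the $i$th unit vector. The second condition excludes the replacement of a cell by exactly one cell of its own type. In the Markov case such events are invisible even in the counts.

Let $\mathbf z_0,\dots,\mathbf z_d$ be inocula with positive integer coordinates. Suppose that any $d$ of them are linearly independent and that their totals $|\mathbf z_j|$ are pairwise coprime. One choice is $\mathbf z_0=\mathbf 1=(1,\dots,1)$ and $\mathbf z_j=\mathbf 1+(l_j-d)\mathbf e_j$, with distinct primes $l_j>d$.

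THEOREM 3. *Assume (6), and let two $d$-type Sevastyanov processes satisfy (14). Suppose that, when started from the vector $N\mathbf z_j$ of newborn cells, their relative frequencies have the same moments up to order $m$, given nonextinction, for all $t\le t^*$, $N\in\mathcal N$ and $j=0,\dots,d$. Then $\mu_i=\tilde\mu_i$ on $(0,t^*]\times\mathbf N_0^d$ for every $i$.*

For dividing cells $m=2$. If life-spans are unbounded, the means and covariances of the frequencies over time therefore determine all life-span distributions and all age-dependent probabilities of division, differentiation and death.

PROOF. Let $\mathbf Z^{\mathbf z}(t)$ be the process started from $\mathbf z$. Let $F_i(t;\mathbf s)$ be the generating function of $\mathbf Z^{\mathbf e_i}(t)$, and put $\mathbf F=(F_1,\dots,F_d)$.

Choose $\lambda$ so large that $\theta=m\max_i\mathbb E\{e^{-\lambda\tau_i}\}<1$. The expected number of cells of generation $l$ born by time $t^*$ is at most $|\mathbf z|e^{\lambda t^*}\theta^l$. Hence $\mathbf Z^{\mathbf z}$ has a finite expected number of jumps on $[0,t^*]$.

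*Step 1.* Fix $t\le t^*$. We show that $F_i(t;\cdot)$ and $\tilde F_i(t;\cdot)$ have the same Taylor polynomial of degree $m$ at $\mathbf s^*=\frac12\mathbf 1$.

Call an inoculum $\mathbf z$ degenerate if $\mathbf Z^{\mathbf z}(t)$ is degenerate. This can be read from the variances of the frequencies, so it means the same in both models. By (14), $\mathbf Z^{\mathbf z}(t)=\mathbf z$ with positive probability. For a degenerate inoculum we thus have $\mathbf Z^{\mathbf z}(t)\in\mathbb R\mathbf z$ a.s. Considering the event that all ancestors other than a given one are still alive at time $t$, we see that $\mathbf Z^{\mathbf e_i}(t)-\mathbf e_i\in\mathbb R\mathbf z$ a.s. for every $i$. If two inocula are degenerate, it follows that $F_i(t;\mathbf s)=s_i=\tilde F_i(t;\mathbf s)$, and there is nothing more to prove.

Otherwise at least $d$ inocula are nondegenerate. Theorem 2 applies to each of them, with some constant $c_{\mathbf z}$. Let $g$ be the greatest common divisor of all differences between possible values of $|\mathbf Z^{\mathbf z}(t)|$. It is the greatest common divisor of the corresponding numbers for the $d$ single-ancestor processes, so it does not depend on the inoculum. Clearly $\tilde g=c_{\mathbf z}g$.

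If $g=0$, both totals equal $|\mathbf z|$ a.s., and $c_{\mathbf z}=1$. If $g>0$, then $c_{\mathbf z}=c$ is the same for all nondegenerate inocula. Moreover, $c|\mathbf z|$ and $|\mathbf z|/c$ are integers, because $|\mathbf z|$ is a possible total in both models. Using two coprime totals, we again find $c=1$.

By Theorem 2(b), the functions $\prod_iF_i^{z_i}$ and $\prod_i\tilde F_i^{z_i}$ have the same derivatives up to order $m$ at $\mathbf s^*$. Taking logarithms and using $d$ linearly independent inocula completes the step.

*Step 2.* Fix $i$ and let $I=\{\mathbf n:|\mathbf n|\le m,\ \mathbf n\ne\mathbf e_i\}$. Conditioning on the fate of the ancestor gives

$$F_i(t;\mathbf s)-s_i=\sum_{\mathbf n\in I}\int_{(0,t]}[\mathbf F(t-a;\mathbf s)^{\mathbf n}-s_i]\,\mu_i(da,\mathbf n). \tag{15}$$

For a function $h$ analytic at $\mathbf s^*$, let $\Lambda_{\mathbf l}h$ be the coefficient of the monomial $\mathbf s^{\mathbf l}$ in its Taylor polynomial of degree $m$ at $\mathbf s^*$. Define a matrix $K(t)$ by

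$$K_{\mathbf l\mathbf n}(t)=\Lambda_{\mathbf l}[\mathbf F(t;\cdot)^{\mathbf n}],\qquad \mathbf l,\mathbf n\in I.$$

By Step 1, it is the same in both models. Also $K(0)$ is the identity matrix, and $\Lambda_{\mathbf l}s_i=0$ for $\mathbf l\in I$. Let $\nu$ be the vector of signed measures $\mu_i(\cdot,\mathbf n)-\tilde\mu_i(\cdot,\mathbf n)$, $\mathbf n\in I$. Applying $\Lambda_{\mathbf l}$ to (15) in both models and subtracting, we obtain

$$\int_{(0,t]}K(t-a)\,\nu(da)=0,\qquad t\le t^*. \tag{16}$$

The function $\varphi_{\mathbf l}(\mathbf x)=\Lambda_{\mathbf l}\mathbf s^{\mathbf x}$ is a polynomial in $\mathbf x$ times $2^{-|\mathbf x|}$, so it is bounded on $\mathbf N_0^d$. Since $K_{\mathbf l\mathbf n}(t)=\mathbb E\{\varphi_{\mathbf l}(\mathbf Z^{\mathbf n}(t))\}$, the bound on the number of jumps shows that $K$ is right-continuous and of bounded variation. Thus $K(t)=K(0)+\kappa((0,t])$ for a finite matrix-valued measure $\kappa$ on $(0,t^*]$.

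By Fubini's theorem, (16) says that $\nu=-\kappa*\nu$ on $(0,t^*]$. In the norms $\|\nu\|_\lambda=\int_{(0,t^*]}e^{-\lambda a}|\nu|(da)$, this gives $\|\nu\|_\lambda\le\|\kappa\|_\lambda\|\nu\|_\lambda$. Since $\|\kappa\|_\lambda\to0$ as $\lambda\to\infty$, we conclude that $\nu=0$ on $(0,t^*]$. □

**5. Statistical applications to cell proliferation.** The recovery in Theorem 1 involves both a moment problem and an analytic continuation. We now show that it is nevertheless Hölder continuous on natural nonparametric classes.

The time is again fixed. For $0<\eta<1$, let $\mathcal P_\eta$ consist of the distributions of $\mathbf Z$ satisfying

$$\Pr\{U=1\}\ge\eta,\qquad \min_{0\le a\le1}\mathbb E\{(Z_1-aU)^2\}\ge\eta,\qquad \mathbb E\{e^{\eta U}\}\le1/\eta. \tag{17}$$

We measure errors by

$$D(\mathsf P,\tilde{\mathsf P})=\sum_{j\ge0}(1+j)\,|\Pr\{U=j\}-\Pr\{\tilde U=j\}|.$$

This dominates both the total variation distance between the clone size distributions and the difference between their means. Put

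$$a_0(N)=1-q^N,\qquad a_1(N)=\mathbb E\{\Delta_1(N)\},\qquad a_2(N)=\mathbb E\{\Delta_1^2(N)\}.$$

Consider the following experiment. Fix $N_0\ge1$, and divide $n$ independent cultures as evenly as possible among the initial numbers $N_0,\dots,N_0+\lfloor\log n\rfloor$. For each culture, record either its extinction or the types of two cells drawn uniformly with replacement.

THEOREM 4. *There are constants $\gamma=\gamma(\eta)>0$ and $C=C(\eta,N_0)$ with the following properties.*

(i) *Let $0<\varepsilon<1$ and $\mathsf P,\tilde{\mathsf P}\in\mathcal P_\eta$. If $|a_l(N)-\tilde a_l(N)|\le\varepsilon$ for $l=0,1,2$ and $N_0\le N\le N_0+\log(1/\varepsilon)$, then $D(\mathsf P,\tilde{\mathsf P})\le C\varepsilon^\gamma$.*

(ii) *In the above experiment there is an estimator $\hat{\mathsf P}_n$ such that*

$$\sup_{\mathsf P\in\mathcal P_\eta}\mathbb E\{D(\hat{\mathsf P}_n,\mathsf P)\}\le Cn^{-\gamma/3}.$$

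We need a local estimate for the moment problem. Its proof uses a sinc kernel with a Gaussian multiplier, a standard device in sampling theory [12].

LEMMA 1. *Let $[u-\delta,u+\delta]\subset[0,1]$, $\delta>0$, $H\ge1$, $0<\varepsilon<1$ and $\|w\|_1\le H$. Suppose that $w$ extends analytically from this interval to a neighborhood of the disc $|v-u|\le\delta$, with $|w|\le H$ on the disc. If $|\int_0^1w(v)v^jdv|\le\varepsilon$ for all integers $0\le j\le\log(1/\varepsilon)$, then*

$$|w(u)|\le(5+1/\delta)H\varepsilon^{\delta^2/20}.$$

PROOF. For $\lambda>0$, put

$$\Phi(y)=e^{-\lambda y^2}\,\frac{\sin(2\lambda\delta y)}{\pi y},\qquad g_\pm(y)=\frac{w(u+y)\,e^{-\lambda y^2\pm2\mathrm i\lambda\delta y}}{2\pi\mathrm iy}.$$

Let $C_+$ and $C_-$ be the upper and lower semicircles from $-\delta$ to $\delta$. Since $w(u+y)\Phi(y)=g_+(y)-g_-(y)$ is analytic in the disc, the residue theorem gives

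$$\int_{-\delta}^\delta w(u+y)\Phi(y)\,dy=w(u)+\int_{C_+}g_+-\int_{C_-}g_-.$$

On $C_\pm$ the exponent in $g_\pm$ has real part $-\lambda(\delta^2-2h^2+2\delta h)\le-\lambda\delta^2$, where $h=|\operatorname{Im}y|$. For real $|y|\ge\delta$ we have $|\Phi(y)|\le e^{-\lambda\delta^2}/\delta$. Therefore

$$\Big|\int_0^1w(v)\Phi(v-u)\,dv-w(u)\Big|\le(1+1/\delta)He^{-\lambda\delta^2}.$$

The entire function $v\mapsto\Phi(v-u)$ is bounded by $e^{18\lambda}$ on $|v|=e$. Its $j$th Taylor coefficient at zero is thus at most $e^{18\lambda-j}$ in modulus. Bound the moments of $w$ by $\varepsilon$ for $j\le\log(1/\varepsilon)$ and by $H$ for larger $j$. This shows that the integral is at most $4H\varepsilon e^{18\lambda}$ in modulus. It remains to take $\lambda=\frac1{20}\log(1/\varepsilon)$. □

We also use the two-constants theorem ([11], Section 4.3) in the following form. Let a function be analytic and bounded by $H\ge1$ in a disc or rectangle, and bounded by $\varepsilon$ on a closed segment inside it. Then it is bounded by $H\varepsilon^\omega$ on any given compact subset, where $\omega>0$ depends only on the three sets.

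PROOF OF THEOREM 4. (i) Call a quantity *bounded* if its modulus is at most a constant depending on $\eta$. Call it *small* if its modulus is at most $C(\eta,N_0)\varepsilon^{\gamma(\eta)}$ for some positive constants. Since $D$ is bounded on $\mathcal P_\eta$, we may assume that $\varepsilon$ lies below a threshold depending on $\eta$ and $N_0$.

*Step 1: uniform bounds.* We have $f'(0)\ge\eta$, and $|f|\le1$ in the unit disc. Hence there is $s_0=s_0(\eta)\le1/2$ such that

$$|f'(s)-f'(0)|\le f'(0)/2,\qquad |s|\le s_0. \tag{18}$$

The same inequality holds with $(f(s)-q)/s$ in place of $f'(s)$. Put $\delta=\eta s_0/20$, so that $q+10\delta\le f(s_0)<1$. By Rouché's theorem, $\sigma$ extends analytically to the disc $|u-q|<10\delta$, with $|\sigma|<s_0$. There $\sigma(u)=(u-q)e^{\ell(u)}$, where $\ell$ is analytic and bounded.

After division by $s$, the denominator in (1) is $f'(s)$, whose modulus is at least $\eta/2$ for $|s|\le s_0$. The series $\mathbb E\{Z_1^jU^ls^{U}\}/s$, $1\le j+l\le2$, are bounded there. So $\rho$ and $b=B\circ\sigma$ are also analytic and bounded for $|u-q|<10\delta$.

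Let $J=[q+4\delta,q+6\delta]$. By (18), $\sigma\ge\delta$ on $J$. By (17), there is $j_0(\eta)$ such that $\mathbb E\{(Z_1-aU)^2;U\le j_0\}\ge\eta/2$ for all $a\in[0,1]$. Consequently $b\ge\eta\delta^{j_0}/2$ on $J$.

The corresponding statements hold for $\tilde{\mathsf P}$. Since $|q-\tilde q|^{N_0}\le|q^{N_0}-\tilde q^{N_0}|\le\varepsilon$, we may assume that $|q-\tilde q|\le\delta$.

*Step 2: the moment problem.* By (3) and Step 1, Lemma 1 applies at every $u\in J$, with bounded $H$, to both functions

$$v^{N_0-1}(\rho-\tilde\rho)(v),\qquad v^{N_0-1}(\rho^2+V-\tilde\rho^2-\tilde V)(v).$$

Since $u\ge4\delta$ on $J$, it follows that $V-\tilde V$ is small on $J$.

*Step 3: continuation around $q$.* Put $u=q+e^\zeta$. Then $V-\tilde V$ is given by

$$W(\zeta)=-b(u)[\zeta+\ell(u)]+\tilde b(u)\big[\zeta+\log(1+(q-\tilde q)e^{-\zeta})+\tilde\ell(u)\big].$$

This function is analytic and bounded in the rectangle $\log2\delta<\operatorname{Re}\zeta<\log8\delta$, $|\operatorname{Im}\zeta|<7$. It is small on $[\log4\delta,\log6\delta]$. By the two-constants theorem, it is also small on the translate of this segment by $2\pi\mathrm i$. But

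$$W(\zeta+2\pi\mathrm i)-W(\zeta)=-2\pi\mathrm i\,[b(u)-\tilde b(u)],$$

so $b-\tilde b$ is small on $J$. The identity

$$b(\log\sigma-\log\tilde\sigma)=\tilde V-V+(\tilde b-b)\log\tilde\sigma$$

and the lower bound on $b$ now show that $\sigma-\tilde\sigma$ is small on $J$.

*Step 4: the probabilities.* We have $f(\sigma)-\tilde f(\sigma)=\tilde f(\tilde\sigma)-\tilde f(\sigma)$, and $\tilde f'$ is bounded on $[0,1/2]$. Thus $f-\tilde f$ is small on the segment $\sigma(J)\subset[0,1/2]$. By (18), this segment has length at least $\delta$, so it contains one of finitely many fixed segments of length $\delta/2$.

Also $|f-\tilde f|\le2/\eta$ for $|s|<e^\eta$. The two-constants theorem shows that $f-\tilde f$ is small on $|s|=e^{\eta/2}$. Cauchy's estimates for its coefficients prove (i).

(ii) For a culture with $N$ ancestors, consider the events that it survives, that the first sampled cell has type $T_1$, and that both sampled cells have type $T_1$. Their probabilities are $a_0(N)$, $a_1(N)$ and $a_2(N)$. Let $\hat a_l(N)$ be the corresponding empirical proportions.

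From a fixed countable subset of $\mathcal P_\eta$ that is dense in total variation, choose the first element $\hat{\mathsf P}_n$ that minimizes $\max_{l,N}|a_l(N)-\hat a_l(N)|$ to within $n^{-1/3}$. By Hoeffding's inequality, all empirical proportions lie within $n^{-1/3}$ of their means outside an event of probability $O(1/n)$, uniformly in $\mathsf P$. Outside that event, part (i) applies with $\varepsilon=3n^{-1/3}$ for $n>27$. Since $D$ is bounded and we may take $\gamma\le1$, the result follows. □

Two examples show what is gained by going beyond the normal approximation.

EXAMPLE 1. Let $U$ have any distribution with mean $M\ge1$ and finite variance. With probability $\beta$, assign one of two types to the whole clone by a fair coin toss. Otherwise toss a separate coin for each cell. Then

$$\mathbb E\{(Z_1-U/2)^2\}=\tfrac14[(1-\beta)M+\beta\,\mathbb E\{U^2\}].$$

Since $M\le M^2\le\mathbb E\{U^2\}$, some $\beta\in[0,1]$ makes this equal to $M^2/4$. By Theorem 1 of [16], $\sqrt N(\Delta_1(N)-1/2)$ then converges to the centered normal law with variance $1/4$, whatever the distribution of $U$. Furthermore, $\mathbb E^*\{\Delta_1(N)\}=1/2$ for all $N$. Neither the normal limit nor the exact means distinguish these models. By our Theorem 1, adding the exact variances identifies the distribution of $U$ up to scale.

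EXAMPLE 2. Consider the Bellman–Harris model of oligodendrocyte generation in [16], Example 2. A progenitor has life-span distribution $G_1$. It then dies, divides into two progenitors or becomes an oligodendrocyte, with probabilities $p_0$, $p_1$ and $p_2$. An oligodendrocyte has life-span distribution $G_2$ and leaves no progeny. Assume that $p_1,p_2>0$, that $G_1(0)=G_2(0)=0$, and that $G_1$ is proper and strictly increasing on $[0,\infty)$.

In this model, cultures started from progenitors alone suffice. For each $t>0$, a clone is in each of the states $(1,0)$ and $(0,1)$ with positive probability. Under (6), Theorem 2 therefore applies with $m=2$ and $c=1$. Letting $r\downarrow0$ in its statement (b), we see that the mean and variance of the progenitor fraction determine

$$m_1(t)=\mathbb E\{Z_1(t)\},\qquad m_2(t)=\mathbb E\{Z_2(t)\},\qquad b_{11}(t)=\mathbb E\{Z_1(t)(Z_1(t)-1)\}.$$

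These functions grow at most exponentially, and differentiation of (15) gives

$$b_{11}=2p_1(m_1^2+b_{11})*dG_1,\qquad m_2=[2p_1m_2+p_2(1-G_2)]*dG_1.$$

Take Laplace transforms. The first equation determines the measure $p_1\,dG_1$, hence $p_1$ and $G_1$. The second then determines $p_2(1-G_2)$, hence $p_2$ and $G_2$. Thus the mean and variance of one fraction, for $t>0$ and $N\in\mathcal N$, identify the entire model without a parametric form for either life-span distribution.

**6. Discussion and concluding remarks.** Under an exponential moment condition, Proposition 1 yields complete expansions of the mean and variance of a frequency in powers of $1/N$. Their leading terms are the parameters of the normal approximation in [16]. Theorem 1(ii) says that, for an informative type, the full expansions determine the clone size distribution up to scale. The information is therefore present in arbitrarily large cultures, although it becomes harder to extract. The constant obtained in Theorem 4 grows with $N_0$, and our exponent $\gamma$ is small. We do not know the optimal rate.

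The discreteness of cells is essential. To see this, let $Y_1,Y_2$ be independent positive stable variables with Laplace transform $e^{-r^\alpha}$, $0<\alpha<1$. Let $A>0$ be independent of them, and give a clone the masses $A^{1/\alpha}(Y_1,Y_2)$. A sum of $N$ such vectors is distributed as $(A_1+\cdots+A_N)^{1/\alpha}(Y_1,Y_2)$. Its relative frequencies carry no information about $A$, although the distribution of the total mass determines that of $A$.

The method also requires the second moment of the frequency in the whole culture. Any two conditionally independent unbiased measurements of that frequency provide it. The types of a fixed number of distinct cells need not suffice. If types are assigned to cells by independent fair coins, for instance, such a sample has the same distribution in every culture large enough to supply it.

Two further questions remain open. Theorem 1(iii) concerns the first two moments and uses clones of infinite mean, so it does not show that (6) is necessary when the full distributions of the frequencies are known. It would also be interesting to decide, outside the Sevastyanov class, whether the joint distributions of the frequencies at several times determine those of the counts, up to a scale factor at each time.
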